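# The Risk of Exploration with Immediate Rewards and Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a learner chooses one of $n$ alternatives in each of $m$ trials, and its reward is an unknown linear function of the chosen feature vector. Abe, Biermann and Long showed that, when there are many features, the best possible expected regret is of order $\sqrt{mn}$. We determine, to within a constant factor and for any number of features, the least regret that can be guaranteed with probability $1-\delta$.

- If the feature vectors are fixed in advance, regret $O(\sqrt{mn})$ can be guaranteed with probability $1-e^{-\sqrt{mn}}$. Beyond this point the optimal tail is doubly exponential, and one algorithm attains all of it.
- If the feature vectors may react to earlier actions, the price of confidence is a factor of order $\sqrt{\ln\ln(1/\delta)}$.

In both cases the price stops growing at the optimal regret of deterministic algorithms, which with many features is $\Theta(\sqrt{mn\ln(m/n)})$ for $m\ge 2n$.

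**Keywords:** Computational learning theory, immediate rewards, linear contextual bandits, high-probability regret, deterministic exploration.

## 1 Introduction

A system that learns which advertisement to show, or how to phrase a message, may be deployed only once. Its operator cares about what happens on that one occasion. If the system explores at random, it can be unlucky and overlook a good alternative for a long time. In this paper we ask how much of this risk is unavoidable.

The realizable, continuous-valued model of Abe, Biermann and Long [1] isolates the question. There each reward is exactly a linear function of a feature vector, so all variation in the regret comes from the learner's own coin flips. Their algorithm CRW picks an apparently inferior alternative with probability roughly inversely proportional to its estimated disadvantage. Its expected regret is at most $\sqrt{2mn}$, whatever the number $d$ of features. Their deterministic algorithm CRO has regret at most $2d$, which is of no help when $d$ is large.

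CRW takes a real risk. If the same underrated alternative is offered repeatedly, CRW may give it the same small probability every time, and so wait ten times longer than usual with constant probability. The best high-probability guarantee that we know of follows from Foster and Rakhlin's analysis of this sampling rule [8, Theorem 1]. In the present model it is $O(\sqrt{mn\ln(1/\delta)})$, for an algorithm tuned to $\delta$. For adversarial bandits, a dependence on $\delta$ of this kind is close to tight [9].

We show that for linear rewards almost all of the risk can be removed, and we prove matching lower bounds on what remains. The answer depends on whether the feature vectors are fixed in advance or can react to the learner's actions, although this distinction does not affect the order of the expected regret. The table gives orders of growth for $n=2$ and $d\ge m$.

| Failure probability | Bound from [8] | Optimum, fixed features | Optimum, reactive features |
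|---|---|---|---|
| $1/m$ | $\sqrt{m\ln m}$ | $\sqrt m$ | $\sqrt{m\ln\ln m}$ |
| $e^{-\sqrt m}$ | $m^{3/4}$ | $\sqrt m$ | $\sqrt{m\ln m}$ |
| $0$ | $m$ (trivial) | $\sqrt{m\ln m}$ | $\sqrt{m\ln m}$ |

Our algorithms share a method of estimation in which passing over an alternative makes the learner *less* certain about it, and about alternatives that resemble it. Exploration then grows more likely in neglected directions, until it becomes certain.

Several earlier ideas go into this method. Our estimator minimizes an indefinite quadratic function, as in $H^\infty$ filtering [10]. Sampling against a matrix barrier comes from spectral sparsification [3]. The closest work is that of Cohen, Musco and Pachocki [6], whose online barrier algorithm always produces a correct approximation and takes few samples in expectation. For a different algorithm they also use an exponential supermartingale built from a determinant. Our potential differs in comparing the barrier with the feature vectors still to come. Keeping one estimator for each scale of accuracy goes back to Auer [2], and normalizing the probabilities of CRW with a threshold corresponds to the log-barrier rule of [7].

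The case $\delta=0$ is related to work on apple tasting [11]. Chase and Mehalel [5] gave deterministic apple-tasting algorithms in which the weight of an expert grows while its advice is ignored. They showed that determinism costs a factor of order $\sqrt{\ln m}$ for certain classes of binary functions, obtained nonconstructively. In our lower bound the logarithm arises differently: one coefficient vector can hide reward at many scales simultaneously.

## 2 The model and main results

Let $m,n,d\ge2$ be known to the learner. In trial $t\le m$, the learner sees $x_{t,1},\dots,x_{t,n}\in\mathbf R^d$, chooses $a_t\in\{1,\dots,n\}$, and observes only $y_{t,a_t}$, where $y_{t,i}=v\cdot x_{t,i}$. The unknown vector $v$ and all feature vectors have length at most 1. Let $b_t$ maximize $y_{t,i}$. The regret is the random variable
$$R=\sum_{t=1}^m (y_{t,b_t}-y_{t,a_t}).$$

In a *fixed run*, as in [1], $v$ and all the feature vectors are chosen before the first trial. In a *reactive run*, $v$ is chosen in advance, but the feature vectors of trial $t$ may be any function of $a_1,\dots,a_{t-1}$.

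Let $\rho_{\rm fix}(\delta)$ be the infimum of those $\rho$ for which some algorithm has $\Pr(R>\rho)\le\delta$ on every fixed run. Define $\rho_{\rm react}(\delta)$ in the same way for reactive runs. Throughout,
$$S=\sqrt{mn},\qquad M=\min\{m,d\},\qquad L=\ln(1/\delta),$$
with $L=\infty$ if $\delta=0$. All hidden constants are absolute.

**Theorem 1** *For $0\le\delta\le1/4$,*
$$\rho_{\rm fix}(\delta)=\Theta\left(\min\left\{M,\ S\sqrt{\ln\left(2+\min\{M/S,\ L/S\}\right)}\right\}\right).$$
*A single algorithm, which is not given $\delta$, attains this bound for all such $\delta$.*

**Theorem 2** *For $0\le\delta\le1/4$,*
$$\rho_{\rm react}(\delta)=\Theta\left(\min\left\{M,\ S\sqrt{\ln\left(2+\min\{M/S,\ L\}\right)}\right\}\right).$$
*For $\delta=0$, a deterministic algorithm attains this bound.*

Let $E_t$ be the orthogonal complement of the vectors chosen before trial $t$. The affine space $V_t=v+E_t$ consists of the coefficient vectors consistent with the rewards seen so far, so the learner knows it. An alternative is *known* if its feature vector is orthogonal to $E_t$, in which case its reward can be computed. A trial is *novel* if the chosen alternative is not known. There are at most $M$ novel trials.

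Algorithm CRO of [1] chooses an alternative that is not known whenever there is one, and the best alternative otherwise. Its regret is at most twice the number of novel trials.

## 3 Algorithms

Suppose a symmetric matrix $A$ is positive definite on a subspace $E$. Write $A_E$ for the restriction of its quadratic form to $E$, in an orthonormal basis, and $x_E$ for the projection of $x$ onto $E$. Let $\det_E A=\det A_E$, taken to be 1 if $E=\{0\}$, and let
$$s(x;A,E)=x_E^\top A_E^{-1}x_E=\max\{(z\cdot x)^2: z\in E,\ z^\top Az\le1\}.$$

### 3.1 Estimators

An *estimator* maintains a quadratic function $Q_t$ whose quadratic part has matrix $A_t$. It starts with $Q_1(z)=\|z\|^2$ and $A_1=I$. On trial $t$,

- it finds the minimizer $w_t$ of $Q_t$ on $V_t$;
- for each $i$, it reports the estimate $\hat y_{t,i}=w_t\cdot x_{t,i}$ and the *uncertainty* $s_{t,i}=s(x_{t,i};A_t,E_t)$;
- it is given *weights* $\alpha_{t,i}\ge0$ that satisfy
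$$\sum_i\alpha_{t,i}s_{t,i}\le 1/2; \tag{1}$$
- it sets
$$Q_{t+1}(z)=Q_t(z)-\sum_i\alpha_{t,i}(z\cdot x_{t,i}-\hat y_{t,i})^2,\qquad A_{t+1}=A_t-\sum_i\alpha_{t,i}x_{t,i}x_{t,i}^\top .$$

Lemma 3 will show that this is well defined. We write $\xi_{t,i}=y_{t,i}-\hat y_{t,i}$ for the error. An alternative is known exactly when $s_{t,i}=0$, and then $\xi_{t,i}=0$. We read $0/0$ as 0.

### 3.2 Algorithm CRD

We extend the naming scheme of [1]; here D stands for *deterministic*. All three of our algorithms have an integer parameter $J\ge0$, and use
$$\kappa=\frac{S}{\sqrt{J+1}},\qquad \Lambda=S\sqrt{J+1}=\frac{mn}{\kappa}=(J+1)\kappa,\qquad h=2^{1-J}.$$
We require that either $J=0$ or $4\cdot2^J\sqrt{J+1}\le\sqrt{m/n}$. Let $J^*$ be the largest such $J$.

Algorithm CRD keeps estimators numbered $j=1,\dots,J$, whose quantities carry a superscript $j$. Let $u_j=2^{-j}$. On trial $t$ it assigns each alternative an *optimistic value* $U_{t,i}$ as follows.

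- If alternative $i$ is known, then $U_{t,i}=y_{t,i}$.
- Otherwise, $U_{t,i}$ is the minimum of 1 and the numbers $\hat y^j_{t,i}+u_j$ for those $j$ with $s^j_{t,i}\le2$. If some estimator attains this minimum, then one such estimator $j$ is made *responsible* for the pair $(t,i)$ and receives the weight $\alpha^j_{t,i}=1/(\kappa u_j)$.

All other weights are 0. Condition (1) holds because $2n/(\kappa u_j)\le1/2$. Algorithm CRD chooses an alternative of largest optimistic value.

### 3.3 Algorithm CRF

This algorithm is for *fixed* runs. It computes optimistic values as CRD does, and keeps one further estimator, whose quantities carry no superscript. Dropping the subscript $t$, define
$$\pi_i(\nu)=\frac{2s_i}{\kappa(\nu-\hat y_i)}\ \text{ if }\nu>\hat y_i,\qquad \pi_i(\nu)=\infty\ \text{ otherwise.}$$
On each trial, CRF

- finds a threshold $\nu$ and a probability vector $p$ such that
$$p_i=\pi_i(\nu)\text{ if }U_i>\nu,\qquad p_i\le\pi_i(\nu)\text{ if }U_i=\nu,\qquad p_i=0\text{ if }U_i<\nu; \tag{2}$$
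- gives the further estimator the weights $\alpha_i=p_i/(2s_i)$, or $\alpha_i=0$ when $s_i=0$, which satisfy (1);
- draws $a$ from $p$ and records the *charge* $C=(\nu-y_a)_+$.

To see that (2) can be met, let $F(\nu)=\sum_{i:U_i>\nu}\pi_i(\nu)$. This function is nonincreasing, infinite for small $\nu$, and zero for large $\nu$. It is right-continuous as a map into $[0,\infty]$, since $U_i=\hat y_i$ whenever $s_i=0$. Take the least $\nu$ with $F(\nu)\le1$. The left limit of $F$ there is $\sum_{i:U_i\ge\nu}\pi_i(\nu)$, and it is at least 1. So the remaining probability $1-F(\nu)$ can be shared among the alternatives with $U_i=\nu$.

### 3.4 Algorithm CRR

This algorithm is for *reactive* runs. It also computes optimistic values and keeps one further estimator. That estimator receives only zero weights, so its hypothesis $w_t$ is the shortest vector in $V_t$. On each trial, CRR

- finds the $\nu>\max_i\hat y_i$ for which the numbers $p_i=1/(S(\nu-\hat y_i))$ sum to 1;
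- chooses an alternative of largest optimistic value if $\max_iU_i>\nu+2h$, which we call an *override*;
- otherwise draws $a$ from $p$.

In each algorithm, a trial requires only linear algebra on $O(\ln m)$ matrices of order $d$ and a monotone search in one variable. We assume exact arithmetic.

## 4 Upper bounds

The results of Sections 4.1–4.4 remain true, with the same parameters, if an algorithm is run for fewer than $m$ trials.

### 4.1 Preliminaries

If $x_E\ne0$, then Cramer's rule, in an orthonormal basis of $E$ containing $x_E/\|x_E\|$, gives
$$\det\nolimits_{E\cap x^\perp}A=\det\nolimits_EA\cdot\frac{s(x;A,E)}{\|x_E\|^2}. \tag{3}$$

The first lemma bounds an estimator's errors, including errors that are never observed.

**Lemma 3** *However the actions and the weights satisfying (1) are chosen, $A_t$ is positive definite on $E_t$, we have $A_t/2\preceq A_{t+1}\preceq A_t$ on $E_t$, and*
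$$\sum_{t,i}\alpha_{t,i}\xi_{t,i}^2+\sum_t\frac{\xi_{t,a_t}^2}{2s_{t,a_t}}\le1 .$$

**Proof:** For $z\in E_t$ we have $(z\cdot x_{t,i})^2\le s_{t,i}\,z^\top A_tz$. Together with (1), this gives the matrix inequalities. Positive definiteness follows by induction, as $E_{t+1}\subseteq E_t$.

Let $q_t=Q_t(w_t)$, so that $q_1=0$. For $z\in V_t$ we have $Q_t(z)=q_t+(z-w_t)^\top A_t(z-w_t)$, and hence
$$Q_{t+1}(z)=q_t+(z-w_t)^\top A_{t+1}(z-w_t)\ge q_t+\tfrac12(z-w_t)^\top A_t(z-w_t).$$
Take $z=w_{t+1}$. Since $(w_{t+1}-w_t)\cdot x_{t,a_t}=\xi_{t,a_t}$, we get $q_{t+1}\ge q_t+\xi_{t,a_t}^2/(2s_{t,a_t})$. Finally,
$$q_{m+1}\le Q_{m+1}(v)\le1-\sum_{t,i}\alpha_{t,i}\xi_{t,i}^2 .\qquad\square$$

**Lemma 4** *The number $N$ of trials with $s_{t,a_t}>2$ is at most $3\sum_{t,i}\alpha_{t,i}s_{t,i}$.*

**Proof:** Let $\Phi_t=-\ln\det_{E_t}A_t$. Then $\Phi_1=0$, and $\Phi_t\ge0$ because $A_t\preceq I$.

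Replacing $A_t$ by $A_{t+1}$ increases $\Phi_t$ by $-\ln\det(I-Z)$, for a positive semidefinite $Z$ of trace $\sum_i\alpha_{t,i}s_{t,i}\le1/2$. This increase is at most $2\operatorname{tr}Z$.

Replacing $E_t$ by $E_{t+1}$ has no effect unless the trial is novel. In that case, writing $x=x_{t,a_t}$, equation (3) shows a decrease of $\ln\big(s(x;A_{t+1},E_t)/\|x_{E_t}\|^2\big)$. This is nonnegative, and it is at least $\ln2$ if $s_{t,a_t}>2$. Thus $0\le\Phi_{m+1}\le2\sum_{t,i}\alpha_{t,i}s_{t,i}-N\ln2$. $\square$

### 4.2 Analysis of Algorithm CRD

**Theorem 5** *On any fixed or reactive run, CRD has $R\le29\Lambda+hM$.*

We derive this from a property of the optimistic values that serves all three algorithms. Let $\Delta_t=U_{t,a_t}-y_{t,a_t}$. Then $\Delta_t\le2$, and $\Delta_t=0$ unless trial $t$ is novel.

**Lemma 6** *However the actions are chosen,*
$$\sum_t(y_{t,b_t}-U_{t,b_t})_+\le J\kappa/4\qquad\text{and}\qquad\sum_{t:\Delta_t>h}\Delta_t\le28\Lambda .$$

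**Proof:** If no estimator is responsible for $(t,i)$, then $y_{t,i}\le U_{t,i}$. If estimator $j$ is responsible, then
$$y_{t,i}-U_{t,i}=\xi^j_{t,i}-u_j\le\frac{(\xi^j_{t,i})^2}{4u_j}=\frac\kappa4\,\alpha^j_{t,i}(\xi^j_{t,i})^2 .$$
Applying Lemma 3 to each estimator gives the first inequality.

The second sum is empty if $J=0$, so let $J\ge1$. The intervals $(2u_j,4u_j]$ partition $(h,2]$. Let $N_j$ be the number of pairs for which estimator $j$ is responsible, so that $\sum_jN_j\le mn$.

Consider the trials with $\Delta_t\in(2u_j,4u_j]$. By Lemma 4, at most $6N_j/(\kappa u_j)$ of them have $s^j_{t,a_t}>2$. In the others, $U_{t,a_t}\le\hat y^j_{t,a_t}+u_j$, so $|\xi^j_{t,a_t}|>u_j$. By Lemma 3 there are at most $4/u_j^2$ of these. Therefore
$$\sum_{t:\Delta_t>h}\Delta_t\le\sum_{j=1}^J\left(\frac{24N_j}{\kappa}+\frac{16}{u_j}\right)\le24\Lambda+32\cdot2^J .$$
The last term is at most $8\sqrt{m/n}\le4\Lambda$. $\square$

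**Proof of Theorem 5:** Since $U_{t,b_t}\le U_{t,a_t}$, the regret of trial $t$ is at most $(y_{t,b_t}-U_{t,b_t})+\Delta_t$. The terms $\Delta_t$ that are at most $h$ sum to at most $hM$, and Lemma 6 bounds the rest. $\square$

### 4.3 Analysis of Algorithm CRF

**Theorem 7** *On any fixed run of CRF:*

1. *the regret in any initial segment of trials is at most $\Lambda/4$ plus the total charge in that segment;*
2. *$\sum_tC_t\le28\Lambda+hM$ always;*
3. *for every $\delta\in(0,1)$, with probability at least $1-\delta$, $\sum_tC_t\le57\Lambda+hL$.*

*For $J=0$, with probability at least $1-\delta$,*
$$R\le29\sqrt{mn}+2\ln(1/\delta).$$

The difficulty is that the uncertainties can become large, and they drive exploration. The following lemma shows that the cost of this exploration is nevertheless sharply concentrated. It is the only step that needs the run to be fixed.

**Lemma 8** *On a fixed run, suppose that $a_t$ is drawn from $p_t$ and that an estimator receives the weights $\alpha_{t,i}=p_{t,i}/(2s_{t,i})$, or 0 when $s_{t,i}=0$. Let $c_{t,i}\in[0,h]$ be determined before $a_t$ is drawn, and suppose that $p_{t,i}c_{t,i}\le\gamma s_{t,i}$ for a constant $\gamma$. Then, with probability at least $1-\delta$,*
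$$\sum_tc_{t,a_t}\le11\gamma mn+hL .$$

**Proof:** Let $\beta=4e\gamma/h$, and define
$$B_t=\beta\sum_{t'\ge t}\sum_ix_{t',i}x_{t',i}^\top .$$
The learner does not know these matrices, but they are not random. Put
$$f_E(A,B)=\ln\det\nolimits_E(A+B)-\ln\det\nolimits_EA,\qquad\Psi_t=f_{E_t}(A_t,B_t).$$
Then $\Psi_1\le\operatorname{tr}B_1\le\beta mn$ and $\Psi_{m+1}=0$.

Fix $t$ and condition on the earlier trials. Write $A,B,E$ for the objects at time $t$ and $A',B',E'$ for those at time $t+1$. Of these, only $E'$ depends on $a=a_t$. Let
$$s_i'=s(x_i;A',E),\qquad r_i=s(x_i;A'+B',E),\qquad\theta_i=r_i/s_i'\in(0,1],$$
except that $\theta_i=1$ if $s_i=0$. By Lemma 3, $s_i\le s_i'\le2s_i$. Let $\phi=\sum_ip_i(1-\theta_i)\in[0,1]$. We pass from $\Psi_t$ to $\Psi_{t+1}$ in three steps.

*Changing $B$.* We have $\det(I+Z)\ge1+\operatorname{tr}Z$ for positive semidefinite $Z$, and $A+B'\preceq2(A'+B')$ on $E$. Hence
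$$f_E(A,B)-f_E(A,B')\ge\ln\Big(1+\beta\sum_is(x_i;A+B',E)\Big)\ge\ln\Big(1+\frac\beta2\sum_ir_i\Big).$$

*Changing $A$.* Since
$$f_E(A,B')=\int_0^1\operatorname{tr}\big((A_E+\lambda B'_E)^{-1}B'_E\big)\,d\lambda$$
and matrix inversion is operator convex, $f_E(\cdot,B')$ is convex. Its gradient at $A'$ is $(A'_E+B'_E)^{-1}-(A'_E)^{-1}$, and $A-A'=\sum_i\alpha_ix_ix_i^\top$. So
$$f_E(A',B')-f_E(A,B')\le\sum_i\alpha_i(s_i'-r_i)=\sum_i\alpha_is_i'(1-\theta_i)\le\phi,$$
where we used $\alpha_is'_i\le p_i$.

*Changing $E$.* Applying (3) to both determinants gives
$$f_{E'}(A',B')-f_E(A',B')=\ln\theta_a .$$
This also holds when $s_a=0$, since then $E'=E$.

Combining the three steps,
$$\mathbf E\exp\left(\Psi_{t+1}-\Psi_t+\frac{c_a}h\right)\le\frac{e^{\phi}\sum_ip_i\theta_ie^{c_i/h}}{1+(\beta/2)\sum_ir_i}. \tag{4}$$
Because $e^z\le1+2z$ on $[0,1]$, and $p_ic_i\theta_i\le\gamma s_i\theta_i\le\gamma r_i$,
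$$\sum_ip_i\theta_ie^{c_i/h}\le1-\phi+\frac{2\gamma}h\sum_ir_i .$$
Now $e^\phi(1-\phi)\le1$ and $e^\phi\cdot2\gamma/h\le\beta/2$, so the right side of (4) is at most 1.

Iterating over $t$ gives $\mathbf E\exp(\sum_tc_{t,a_t}/h)\le e^{\beta mn}$. The lemma follows from Markov's inequality, since $h\beta\le11\gamma$. $\square$

**Proof of Theorem 7:** Fix a trial and let $g_i=\nu-\hat y_i$. The regret of the trial is at most $(y_b-\nu)+C$.

If $U_b\le\nu$, then $y_b-\nu\le(y_b-U_b)_+$. Suppose instead that $U_b>\nu$. Then $p_b=\pi_b(\nu)$ is finite, so $g_b>0$. Also $s_b>0$, since otherwise $U_b=\hat y_b<\nu$. Thus $\alpha_b=1/(\kappa g_b)$, and
$$y_b-\nu=\xi_b-g_b\le\frac{\xi_b^2}{4g_b}=\frac\kappa4\alpha_b\xi_b^2 .$$
By Lemmas 3 and 6, these nonnegative bounds sum to at most $(J+1)\kappa/4=\Lambda/4$. This proves part 1.

By (2), $U_a\ge\nu$, so $C\le(\Delta)_+$. By Lemma 6, the charges exceeding $h$ sum to at most $28\Lambda$. Only novel trials have a nonzero charge, so part 2 follows.

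For part 3, let $c_i=\min\{h,\ (g_i)_++s_i/(2\kappa)\}$. By (2), $p_i(g_i)_+\le2s_i/\kappa$, so Lemma 8 applies with $\gamma=5/(2\kappa)$. We have
$$C\le(g_a)_++|\xi_a|\qquad\text{and}\qquad|\xi_a|\le\frac{s_a}{2\kappa}+\frac{\kappa\xi_a^2}{2s_a}.$$
So if $C\le h$, then $C\le c_a+\kappa\xi_a^2/(2s_a)$. By Lemmas 3 and 8, with probability at least $1-\delta$ these charges sum to at most $27.5\Lambda+hL+\kappa$. Adding $28\Lambda$ gives part 3.

If $J=0$, then $h=2$, no charge exceeds $h$, and $\kappa=\Lambda=S$. The same estimates then give $R\le28.75S+2L$. $\square$

### 4.4 Analysis of Algorithm CRR

**Theorem 9** *If $m\ge n$, then on any reactive run of CRR, with probability at least $1-\delta$,*
$$R\le34\Lambda+(3+4hS)\ln(2/\delta).$$

**Proof:** Let $L'=\ln(2/\delta)$. We use a standard fact. If $Z_t\in[0,K]$ is an adapted sequence with conditional means $\mu_t$, then each of
$$\sum_tZ_t\le2\sum_t\mu_t+KL',\qquad\sum_t\mu_t\le2\sum_tZ_t+2KL' \tag{5}$$
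fails with probability at most $\delta/2$. Both follow from Markov's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

The further estimator has $A_t=I$, so $s_{t,i}\le1$, and Lemma 3 gives $\sum_t\xi_{t,a_t}^2\le2$. Both $w_t$ and $v-w_t$ are orthogonal projections of $v$, so $|\hat y_i|\le1$ and $|\xi_i|\le1$. Let $g_i=\nu-\hat y_i>0$. Some $p_i$ is at least $1/n$, so $\min_ig_i\le n/S\le1$, and every $g_i$ is at most 3.

The regret of a trial is
$$(y_b-U_b)_++\big(\min\{y_b,U_b\}-y_a\big).$$
By Lemma 6 the first terms sum to at most $\Lambda/4$. We bound the second terms by cases.

**Case 1** (override). The term is at most $\Delta$. Those with $\Delta>h$ sum to at most $28\Lambda$. If $\Delta\le h$, then $y_a\ge U_a-h>\nu+h>\hat y_a+h$. There are at most $2/h^2$ such trials, and they contribute at most $2/h=2^J\le S$.

**Case 2** (no override). The term is at most $\omega+g_a+|\xi_a|$, where $\omega=\min\{2h,(y_b-\nu)_+\}$. In applying (5), we set $Z_t=0$ on override trials.

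- The terms $|\xi_a|$ sum to at most $\sqrt{2m}\le S$.
- The conditional mean of $g_a$ is $n/S$. By the first part of (5), these terms sum to at most $2S+3L'$.
- Let $Z=g_b\omega$ if $a=b$, and $Z=0$ otherwise. Its conditional mean is $\omega/S$. If $\omega>0$, then $g_b+\omega\le\xi_b\le1$. Hence $Z\le2h$ and $Z\le\xi_a^2/4$, so $\sum_tZ_t\le1/2$. By the second part of (5), the terms $\omega$ sum to at most $S(1+4hL')$.

Adding the bounds and using $S\le\Lambda$ proves the theorem. $\square$

### 4.5 Choosing the number of estimators

Since $J^*+1$ violates the requirement on $J$, we have $2^{-J^*}<8\sqrt{(J^*+2)n/m}$. Consequently
$$hM\le24\Lambda\quad\text{when }J=J^*. \tag{6}$$
If $M\le S$, the bounds in Theorems 1 and 2 are of order $M$. If $M>S$, they are of the order of the second term in the outer minimum.

**Proof of the upper bound in Theorem 1:** Run CRO until there have been more than $S$ novel trials. If $M\le S$, this never happens and $R\le2M$. Otherwise, this opening costs at most $2(S+1)\le3S$.

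Then proceed in phases $\ell=0,1,\dots$. In phase $\ell$, run a fresh copy of CRF, which forgets all earlier observations, with $J=J_\ell=\min\{4^\ell-1,J^*\}$. End the phase as soon as its total charge exceeds $59\Lambda$. By part 1 of Theorem 7, the regret of the phase is at most $\Lambda/4+59\Lambda+2\le61\cdot2^\ell S$.

Given $\delta$, let $X=\min\{M,L\}/S$, and let $\ell$ be least such that $2^{J_\ell}\ge X$ or $J_\ell=J^*$. Minimality gives $4^\ell=O(\ln(2+X))$. Conditioned on the history before phase $\ell$, the remaining trials form a fixed run.

If $J_\ell=J^*$, then by (6) and part 2 of Theorem 7 the charge of this phase never exceeds $59\Lambda$. Otherwise $h\min\{M,L\}\le2S\le2\Lambda$, and by parts 2 and 3 the same holds with probability at least $1-\delta$. On that event no later phase begins, so $R=O(2^\ell S)=O(S\sqrt{\ln(2+X)})$. $\square$

**Proof of the upper bound in Theorem 2:** If $M\le S$, use CRO. Suppose $M>S$.

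If $L\ge M/S$, use CRD with $J=\min\{J^*,\lceil\log_2(M/S)\rceil\}$. Then $hM\le24\Lambda$, either directly or by (6), and Theorem 5 gives the bound.

If $L<M/S$, use CRR with $J=\min\{J^*,\lceil\log_2L\rceil\}$. Here $m>n$ and $L\le\sqrt{m/n}\le S$. Also $hSL\le24\Lambda$, either directly or by (6). Since $\ln(2/\delta)\le2L$, Theorem 9 gives $R=O(\Lambda)=O(S\sqrt{\ln(2+L)})$ with probability at least $1-\delta$. $\square$

## 5 Lower bounds

Let $e_0,\dots,e_{d-1}$ be the coordinate vectors. We first recast the lower bound of [1, Theorem 5] as a statement about probabilities. The construction is theirs.

**Lemma 10** *For any algorithm, there is a fixed run on which $R\ge\min\{M,S\}/18$ with probability at least $1/3$.*

**Proof:** Let
$$k=\min\{n,d\}-1,\qquad K=\max\left\{1,\left\lfloor\min\{(d-1)/k,\sqrt{m/k}\}\right\rfloor\right\},\qquad\ell=\lfloor m/K\rfloor .$$
If $k=d-1$, then $Kk=d-1$ and $\ell=m$. Otherwise $k=n-1$, so that $Kk\ge\frac12\min\{d-1,\sqrt{mk}\}$ and $\ell\ge\min\{m,\frac12\sqrt{mk}\}$. In either case $Kk\le d-1$, and both $Kk$ and $\ell$ are at least $\min\{M,S\}/4$.

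Use $K$ stages of $\ell$ trials. Throughout a stage, offer the same $k$ previously unused coordinate vectors other than $e_0$. All remaining alternatives, in all trials, are $e_0$.

Take $v=e_0/\sqrt5$. If, with probability at least $1/3$, the algorithm tries at least half of the $Kk$ vectors, then with that probability $R\ge Kk/(2\sqrt5)$. Otherwise some $e_i$ among them goes untried with probability at least $1/3$. On that event the algorithm behaves identically for $v=(e_0+2e_i)/\sqrt5$, and then $R\ge\ell/\sqrt5$. $\square$

The growth of the regret as $\delta$ decreases comes from the next result.

**Theorem 11** *Let $J\ge1$ be an integer with $M\ge2^{30J}S$. For any algorithm, there are*

1. *a fixed run on which $\Pr(R\ge S\sqrt J/800)\ge\exp(-2^{24J}S)$, and*
2. *a reactive run on which $\Pr(R\ge S\sqrt J/800)\ge\exp(-2^{26J})$.*

The adversary will offer vectors from a subspace in which *every* unexplored direction could be hiding reward. If the learner leaves much of the subspace unexplored, the adversary repeats this inside the unexplored part, at a larger scale of reward. The required vectors come from the fourth moment method (see [4]).

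**Lemma 12** *If $D\ge4$ is a power of 2, there is a list of $D^4$ unit vectors in $\mathbf R^D$ such that, for every unit vector $z$, the average of $\big(z\cdot x-\frac1{8\sqrt D}\big)_+$ over the entries $x$ of the list is at least $\frac1{8\sqrt D}$.*

**Proof:** Index the coordinates by the field with $D$ elements. Let $\chi$ map half of the field to $1$ and half to $-1$. For each polynomial $q$ of degree at most 3, list the vector whose $i$th coordinate is $\chi(q(i))/\sqrt D$.

The coordinates of a random entry are 4-wise independent. So $\zeta=\sqrt D\,z\cdot x$ has $\mathbf E\zeta=0$, $\mathbf E\zeta^2=1$ and $\mathbf E\zeta^4\le3$. Hölder's inequality gives $\mathbf E|\zeta|\ge1/\sqrt3$. Hence $\mathbf E\zeta_+\ge1/4$ and $\mathbf E(\zeta-1/8)_+\ge1/8$. $\square$

**Proof of Theorem 11:** Let $k=n-1$, let $D_j=64^{J+1-j}$, and let $\tau$ be the largest power of 2 not exceeding $\sqrt{mk/J}$. The hypothesis gives $m\ge2^{60J}n$, and therefore
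$$\tau\ge2^{24J}=D_1^4\qquad\text{and}\qquad16^J\tau\le m/2 .$$

*The feature vectors.* We generate these from the learner's actions in *episodes*, each having up to $J$ *levels*. Level $j$ has $16^{j-1}k$ mutually orthogonal *blocks*. A block is a subspace of dimension $D_j$ together with an orthonormal basis, so Lemma 12 supplies it with a list of $D_j^4$ *test vectors*. The blocks of level 1 are spanned by coordinate vectors, other than $e_0$, that are reserved in advance for that episode.

The blocks of level $j$ are presented in groups of $k$, each group for $\tau\sqrt{D_j}$ trials. In these trials the first alternative is $e_0/(8\sqrt{D_j})$. The other $k$ alternatives cycle through the lists of the $k$ blocks. Each list is traversed a whole number of times, since $D_j^4$ divides $\tau$.

At the end of the level, call a block *spoiled* if at least $D_j/2$ entries of its list have been chosen.

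- If at least half of the blocks are spoiled, the episode is *cut short*.
- Otherwise, each unspoiled block has a subspace of dimension $D_j/2$ orthogonal to its chosen entries. Split this subspace into 32 orthogonal blocks of dimension $D_{j+1}$. Do so by a fixed rule that depends only on the parent block and the set of its chosen entries. This yields at least $16^jk$ blocks, of which we keep the first $16^jk$.

If level $J$ ends without the episode being cut short, the episode is *complete*. The $16^Jk$ blocks kept at that point are lines, and we call their unit basis vectors *witnesses*.

A new episode begins whenever the last one has ended and fewer than $m/2$ trials have passed. After the final episode, all feature vectors are 0.

Level $j$ lasts $2^{j-1}8^J\tau$ trials. So an episode ending at level $j$ lasts at least $8^J\tau$ trials and fewer than $2^j8^J\tau\le16^J\tau$. The episodes therefore fill between $m/2$ and $m$ trials, and there are at most $m/(8^J\tau)$ of them. Each has at most $2k\cdot2^{24J}$ list entries, so the total number of list entries is at most
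$$2\cdot2^{21J}mk/\tau\le4\cdot2^{21J}\sqrt{mkJ}\le W:=2^{24J}S .$$
The same count shows that at most $W+1\le d$ coordinates are needed.

*Two sources of regret.* Let the algorithm play with coefficient vector $v_0=e_0/2$. Choosing a test vector at level $j$ then costs $1/(16\sqrt{D_j})$. An episode cut short at level $j$ costs at least
$$\frac{16^{j-1}k}2\cdot\frac{D_j}2\cdot\frac1{16\sqrt{D_j}}=\frac{2^j8^Jk}{128},$$
which is at least $k/(128\tau)$ for each of its trials. This proves:

**(A)** If episodes that are cut short fill at least $m/4$ trials, then the regret under $v_0$ is at least $mk/(512\tau)\ge S\sqrt J/800$.

Next let $z$ be a witness, and let $v_z=(e_0+z)/2$. At each level of its episode, $z$ lies in one block and is orthogonal to the chosen entries of that block. It is also orthogonal to the other blocks of that level, to all other episodes, and to $e_0$. So $v_z$ and $v_0$ give the same reward for every action taken.

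Under $v_z$, consider the $\tau\sqrt{D_j}$ trials in which the level-$j$ block containing $z$ is presented. The learner earns at most $1/(16\sqrt{D_j})$ in each. If $x$ is the test vector offered from that block, the regret of the trial is at least $\frac12\big(z\cdot x-1/(8\sqrt{D_j})\big)_+$. By Lemma 12 these trials cost at least $\tau/16$. Summing over levels proves:

**(B)** If $z$ is a witness, then with the same random choices the algorithm takes the same actions under $v_z$, and its regret is at least $J\tau/16\ge S\sqrt J/800$.

*Part 1.* Record, level by level, whether each list entry was chosen in the play against $v_0$. This record is a path in a binary tree of depth at most $W$, so some record has probability at least $2^{-W}$. It determines all the feature vectors and all the witnesses.

Form a fixed run from these feature vectors. Use $v_z$ if the record has a witness $z$, and $v_0$ if it has none, in which case every episode was cut short. Any random choices of the algorithm that produced the record lead to the same actions on this run. Now apply (A) or (B).

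*Part 2.* If the condition of (A) holds with probability at least $1/2$, use $v_0$.

Otherwise, with probability at least $1/2$, complete episodes fill at least $m/4$ trials. There are then at least $m/(4\cdot16^J\tau)$ complete episodes, and so at least $mk/(4\tau)$ distinct witnesses. The expected number of witnesses is thus at least $mk/(8\tau)$.

A vector that can ever be a witness is determined by a block of level 1 and, for each $j\le J$, a subset of a list of length $D_j^4$ and one of 32 children. There are at most $mk/(8\tau)$ blocks of level 1. So the number of such vectors is at most
$$\frac{mk}{8\tau}\prod_{j=1}^J\left(32\cdot2^{D_j^4}\right)\le\frac{mk}{8\tau}\,2^{2^{26J}} .$$
Some particular $z$ is therefore a witness with probability at least $2^{-2^{26J}}$. Our rule for generating feature vectors, together with $v_z$, is a reactive run, and (B) applies. $\square$

**Proof of the lower bounds in Theorems 1 and 2:** Let $X=\min\{M/S,L/S\}$ for fixed runs, and $X=\min\{M/S,L\}$ for reactive runs. If $X<2^{30}$, Lemma 10 suffices, since $\delta<1/3$ and every fixed run is reactive.

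Otherwise, apply Theorem 11 with $J=\lfloor(\log_2X)/30\rfloor$. In each case the stated probability exceeds $e^{-L}=\delta$, and $S\sqrt J=\Omega(S\sqrt{\ln(2+X)})$. $\square$

## 6 Conclusions and future work

We have found the optimal regret at every confidence level for exactly linear immediate rewards. When the feature vectors do not depend on the learner's actions, a failure probability of $e^{-\sqrt{mn}}$ costs only a constant factor. When they do, confidence has a doubly logarithmic price. Removing the risk altogether costs a factor of order $\sqrt{\ln(2+\min\{m,d\}/\sqrt{mn})}$.

Our estimators treat each observed reward as an exact constraint. We do not know the corresponding rates in the agnostic and binary-valued models of [1].

Our algorithm for reactive runs is given $\delta$, and it remains open whether one algorithm can be optimal there for all $\delta$ at once. Finally, our algorithms store matrices where CRW stores a single vector. It would be interesting to know how light a tail is possible with $O(d)$ memory.
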